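\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Independent Component Analysis at the Parametric Rate\\ for Sources with Arbitrary Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) can separate time series by the differences between their spectra. Lee, Shen and Truong proposed a method for sources with mixed spectra, but their root-$T$ theorem covers only linear processes with smooth spectral densities and no lines. We construct an estimator of the unmixing matrix that is root-$T$ consistent for all independent, strictly stationary sources with finite variances whose spectral densities are pairwise nonproportional. No mixing, ergodicity, linearity or smoothness is assumed. The sources may have long memory, singular continuous spectral components and infinitely many lines, shared or not. Proportional densities are also allowed when one of the two sources has singular spectral mass away from the rational frequencies and from the spectral peaks of the other sources. For two Gaussian sources with atomless spectra, densities bounded below and a regularity property of the peaks, our condition is necessary even when the spectra are known. We also obtain conservative confidence sets of root-$T$ radius without a central limit theorem.
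\end{abstract}

\section{Introduction}\label{sec:intro}

In independent component analysis (ICA), $M\ge2$ sensors record unknown linear combinations of $M$ mutually independent real signals:
\begin{equation}\label{eq:ica}
\mb X(t)=\mb A\mb S(t),\qquad t=0,\ldots,T-1 .
\end{equation}
The mixing matrix $\mb A$ is nonrandom and invertible. The goal is to estimate $\mb W_0=\mb A^{-1}$, up to the order and scale of its rows, and so to recover $\mb S(t)=\mb W_0\mb X(t)$.

For independent observations, root-$T$ consistent estimators are available in nonparametric models \cite{CB}. For time series, one can use the fact that $\mb W_0$ is determined by the second moments when no two source spectra are proportional \cite{SOBI,PG}. The SOBI method \cite{SOBI} does this by jointly diagonalizing autocovariance matrices. Miettinen et al.\ \cite{Mie} showed that it is root-$T$ consistent provided that the sample autocovariances are. Under long memory, Lietz\'en, Viitasaari and Ilmonen \cite{LVI} found slower rates for the version with a single lag. Methods based on the Whittle likelihood were developed in \cite{PG,L11}, and their sampling theory for parametric spectra in \cite{L21}.

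The work closest to ours is that of Lee, Shen and Truong \cite{LST}. Their estimator, cICA-LSP, fits spline spectral densities and spectral lines. Their Theorems 1 and 2 state consistency and the rate $T^{-1/2}$. The sources there are linear processes with independent innovations, coefficients satisfying $\sum_k|a_k||k|^p<\infty$ for some $p>1/2$, and spectral densities bounded away from zero. These assumptions exclude both lines and long memory. The exclusion is not merely technical: one line common to two sources makes every prewhitened method inconsistent, cICA-LSP and SOBI included (Section~\ref{sec:white}). To our knowledge, all earlier root-$T$ theorems for ICA restrict the temporal dependence of the sources.

We show that, with a different estimator, no such restriction is needed. Stationarity, finite variances and a separation condition on the spectra give the rate $T^{-1/2}$. For the sources in the theorems of \cite{LST}, our separation condition says only that no two densities are proportional. That hypothesis is not listed in \cite{LST}, but it is needed there too, as two white Gaussian sources show.

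Several ingredients have precedents. Chiu \cite{Chiu} and von Sachs \cite{vS} used bounded transformations of the periodogram to estimate a spectral density in the presence of lines. In regression, Robinson and Hidalgo \cite{RH,HR} obtained the root-$T$ rate under long memory by weighting frequencies. Harris \cite{Har} used time shifts to test independence under stationarity alone. Nolte et al.\ \cite{Nol} exploited the fact that instantaneous mixing creates no phase lag. The new steps here are two moment bounds for nonlinear functions of the Fourier transform, valid for every stationary sequence with finite variance, and a criterion that turns these bounds into a rate.

Section~\ref{sec:method} describes the sources and the estimator. Section~\ref{sec:ex} gives examples, Section~\ref{sec:theory} states and proves the results, and Section~\ref{sec:conc} lists what remains open.

\section{Independent Component Analysis via Removal of Joint Spectral Peaks}\label{sec:method}

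We fix the frequency domain notation in Section~\ref{sec:review}, introduce the sources in Section~\ref{sec:model}, and define the estimator in Section~\ref{sec:alg}.

\subsection{Review of second-order separation}\label{sec:review}

Frequencies belong to the circle $\TT=\mathbb R/2\pi\mathbb Z$, on which $|x|$ is the distance to $0$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For $T\ge2$, let
\[
h(t)=\sqrt{2/T}\,\sin(\pi t/T)\quad(0\le t\le T),\qquad h(t)=0\quad\text{otherwise},
\]
so that $\sum_th(t)^2=1$. The tapered Fourier transform and the average over the Fourier frequencies are
\[
\mb d(\lambda,\mb X)=\sum_t h(t)\mb X(t)e^{-i\lambda t},\qquad
\av{g}=\frac1T\sum_{k=0}^{T-1}g(\lambda_k),\quad \lambda_k=\frac{2\pi k}{T}.
\]
Let $\mc W$ be the set of invertible real $M\times M$ matrices with rows of unit length. We scale the sources so that $\mb W_0\in\mc W$. For a candidate $\mb W\in\mc W$, write $\mb z(\lambda)=\mb W\mb d(\lambda,\mb X)$.

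Second-order methods, in tapered form, make the cross-covariances $\av{\cos(u\lambda)\Re(z_j\bar z_l)}$, $j\ne l$, small at several lags $u$. When two sources have peaks at the same frequency, these statistics can be much larger than $T^{-1/2}$ even at $\mb W=\mb W_0$.

\subsection{Source Model}\label{sec:model}

Let $S_j$ be strictly stationary with $\E S_j(0)^2<\infty$. By the ergodic theorem and Herglotz's theorem,
\begin{equation}\label{eq:F}
\gamma_j(u):=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}S_j(t)S_j(t+u)=\int_\TT e^{iux}\,dF_j(x),
\qquad dF_j=f_j\,dx+dF_j^s .
\end{equation}
The limit exists almost surely and in $L^1$. Here $F_j$ is a finite symmetric measure with density $f_j$ and singular part $F_j^s$. We call $F_j$ the spectrum of the source. For an ergodic source with mean zero it is the usual spectral measure. In general it is random, and a nonzero mean appears as an atom at $0$.

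An important special case is the mixed model used in \cite{LST}:
\begin{equation}\label{eq:mixed}
S_j(t)=\sum_{p=1}^{P_j}R_{jp}\cos(\omega_{jp}t+\phi_{jp})+Y_j(t).
\end{equation}
Whenever we refer to \eqref{eq:mixed}, we assume the following. The frequencies $\omega_{j1},\ldots,\omega_{jP_j}$ are distinct points of $(0,\pi)$. The amplitudes are positive and square integrable, and the phases are uniform. The noise $Y_j$ is strictly stationary and ergodic, with mean zero and a bounded, nonzero spectral density $f_j$. All amplitudes, phases and noises are mutually independent. Our main theorem does not require this form.

\subsection{Algorithm}\label{sec:alg}

The criterion has two main parts. The first removes joint peaks. For $a\in\mathbb C$, let $\psi_K(a)$ be the projection of $a$ on the disc of radius $K$ about $0$, and let
\[
\chi_K(a)=a-\psi_K(a)=a\,(1-K/|a|)_+ .
\]
The map $\chi_K$ is $1$-Lipschitz and commutes with rotations. Define
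\begin{equation}\label{eq:G}
G_{jl}(\mb W;u,K)=\av{\cos(u\lambda)\,\Re\bigl\{z_j\bar z_l-\chi_K(z_j)\overline{\chi_K(z_l)}\bigr\}} .
\end{equation}
The cross-periodogram is changed only where both $|z_j|$ and $|z_l|$ exceed $K$.

A wrong $\mb W$ can also produce joint peaks, by leaking a peak of one source into two outputs. Such peaks have nearly equal or opposite phases, and the second part of the criterion penalizes this. Put $n=\lfloor T^{1/3}\rfloor$, and let $q(\lambda)$ be the least positive integer $q$ with $|q\lambda|\le2\pi/n$ in $\TT$. Dirichlet's approximation theorem gives $q(\lambda)\le n$. Set
\begin{equation}\label{eq:kappa}
\kappa_\lambda(a,b)=\Bigl\{|\sin(\arg a-\arg b)|+\frac1{|a|}+\frac1{|b|}+\frac1{q(\lambda)}\Bigr\}^{-1},
\end{equation}
with $\kappa_\lambda(a,b)=0$ if $ab=0$. With $K$ running over the numbers $1,2,4,\ldots$ not exceeding $T$, define
\begin{align}
H_T(\mb W)&=\sum_{j<l}\Bigl\{T\sum_K\sum_{u=0}^{T-1}\frac{G_{jl}(\mb W;u,K)^2}{K^3(u+1)^2}
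+\av{\|\mb z\|^2\kappa_\lambda(z_j,z_l)^{1/2}}\Bigr\},\label{eq:H}\\
Q_T(\mb W)&=H_T(\mb W)+|\det\mb W|^{-1}.\label{eq:Q}
\end{align}
The estimator $\widehat{\mb W}$ is any measurable element of $\mc W$ such that
\[
Q_T(\widehat{\mb W})\le\inf_{\mc W}Q_T+1 .
\]

\emph{Remarks.} 1. Since $Q_T$ is continuous on $\mc W$, such an estimator can be chosen from a countable dense subset. The criterion is unchanged by permuting the rows of $\mb W$ or changing their signs.

2. The procedure does not prewhiten the data or locate the lines. It has no bandwidth, threshold or set of lags to select.

\section{Examples}\label{sec:ex}

The first example illustrates the scope of the results below. The other two explain why prewhitening is avoided and why rational frequencies are exceptional.

\subsection{Long memory and singular continuous spectra}

Suppose that $f_j(x)$ is of order $|x|^{-2\delta_j}$ near $0$, with distinct $\delta_j\in(0,1/2)$. Theorem~\ref{thm:main} gives the rate $T^{-1/2}$ however close the $\delta_j$ are to $1/2$, and whatever singular components are present.

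Next, let $\mu$ be a nonzero, finite, symmetric, singular measure without atoms. Two Gaussian sources with spectra $dx$ and $dx+d\mu$ can be separated at rate $T^{-1/2}$, by Theorem~\ref{thm:main}. Two with spectra $dx+d\mu$ and $dx+2\,d\mu$ cannot, by Theorem~\ref{thm:lower}. Thus the classical condition of nonproportional spectra does not by itself give the parametric rate.

\subsection{Shared lines and prewhitening}\label{sec:white}

Suppose that sources $j$ and $l$ in \eqref{eq:mixed} share a frequency. Their sample covariance converges in probability to
\[
\frac12\sum_{(p,p'):\ \omega_{jp}=\omega_{lp'}}R_{jp}R_{lp'}\cos(\phi_{jp}-\phi_{lp'}),
\]
which is almost surely nonzero. A prewhitened estimator $\widetilde{\mb W}$ makes $\widetilde{\mb W}\widehat{\boldsymbol\Sigma}\widetilde{\mb W}^\top$ diagonal, where $\widehat{\boldsymbol\Sigma}=O_P(1)$ is the sample covariance matrix of $\mb X$. If it were consistent, the off-diagonal entries of $\mb W_0\widehat{\boldsymbol\Sigma}\mb W_0^\top$ would tend to zero. So it is inconsistent.

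This applies to the first simulation design of \cite{LST}, with phases drawn as in \eqref{eq:mixed}, because its first and third sources share the frequency $2\pi/64$. Every source in that design also has a line of its own, so Theorem~\ref{thm:mixed} gives the rate $T^{-1/2}$ there.

\subsection{Periodic components}\label{sec:periodic}

Let $Z_1,Z_2$ be standard Gaussian white noises and let $\tau_1,\tau_2$ be uniform on $\{0,\ldots,14\}$, all independent. Write $c_k(t)=\cos(2\pi t/k)$. In one model, $\mb A=\mb I$ and
\[
S_1(t)=Z_1(t)+c_3(t+\tau_1)+c_5(t+\tau_1),\qquad S_2(t)=Z_2(t)+c_3(t+\tau_2).
\]
In another, $\mb A=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and
\[
S_1(t)=Z_1(t)+\sqrt2\,c_3(t+\tau_1)+\tfrac1{\sqrt2}c_5(t+\tau_1),\qquad
S_2(t)=Z_2(t)+\tfrac1{\sqrt2}c_5(t+\tau_2).
\]
In both models the sources are independent and strictly stationary, and the first has a line that the second lacks. Yet given the event $\tau_1=\tau_2$, which has probability $1/15$, the data have the same law in the two models. No estimator is consistent in both. Under stationarity alone, therefore, lines at rational multiples of $2\pi$ cannot be relied on to separate sources.

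\section{Consistency and Rate of Convergence}\label{sec:theory}

We first give the upper bounds, and then show to what extent their hypothesis is necessary.

\subsection{Statement of the Results}

Let $I(x,r)=\{y\in\TT:|y-x|<r\}$.

\begin{definition}\label{def:peak}
The \emph{peak set} of source $j$ is $\mc P_j=\{x:\limsup_{r\downarrow0}F_j(I(x,r))/r=\infty\}$.
\end{definition}

By the differentiation theorems for measures \cite[Theorems 7.14 and 7.15]{Rud}, $\mc P_j$ has Lebesgue measure zero and $F_j^s$ is concentrated on $\mc P_j$.

\begin{definition}
The \emph{exceptional set} $N$ consists of the rational multiples of $2\pi$ and the points that lie in at least two peak sets. The \emph{reduced spectrum} $F_j^\circ$ is the restriction of $F_j$ to $\TT\setminus N$.
\end{definition}

The only probabilistic assumption is the following.

\begin{condition}\label{c1}
The sources are mutually independent and strictly stationary, with finite second moments.
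\end{condition}

The second assumption separates the sources.

\begin{condition}\label{c2}
Almost surely, $F_j^\circ$ and $F_l^\circ$ are linearly independent whenever $j\ne l$.
\end{condition}

The density of $F_j^\circ$ is $f_j$, and the singular parts of the $F_j^\circ$ lie on disjoint sets. So, when the reduced spectra are nonzero, Condition~\ref{c2} says that for each pair $j\ne l$,
\begin{equation}\label{eq:either}
f_j,f_l\text{ are linearly independent}\qquad\text{or}\qquad (F_j^s+F_l^s)(\TT\setminus N)>0 .
\end{equation}
The first alternative places no restriction on the singular parts.

The order and signs of the rows of $\mb W_0$ are not identifiable. We therefore measure error by the pseudometric
\[
\rho(\mb W,\mb W')=\min_{\boldsymbol\Pi}\|\boldsymbol\Pi\mb W-\mb W'\|,
\]
where $\boldsymbol\Pi$ ranges over the signed permutation matrices.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1} and~\ref{c2},
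\[
\rho(\widehat{\mb W},\mb W_0)=O_P(T^{-1/2}).
\]
\end{theorem}

The same criterion gives confidence sets. They are very conservative, and we have not optimized the constant.

\begin{corollary}\label{cor:conf}
For $0<\alpha<1$, put $\hat v=T^{-1}\sum_{t=0}^{T-1}\|\mb X(t)\|^2$ and
\[
\mc C_T=\bigl\{\mb W\in\mc W:\ H_T(\mb W)\le150M^3\hat v/\alpha,\ \ |\det\mb W|\ge\tfrac12|\det\widehat{\mb W}|\bigr\}.
\]
Under Conditions~\ref{c1} and~\ref{c2}, $\liminf_T\Pr(\mb W_0\in\mc C_T)\ge1-\alpha$ and $\sup_{\mb W\in\mc C_T}\rho(\mb W,\mb W_0)=O_P(T^{-1/2})$. Here and below, a supremum over the empty set is zero.
\end{corollary}

Section~\ref{sec:periodic} shows that the rational frequencies cannot be dropped from $N$ in Theorem~\ref{thm:main}. They can be dropped in the mixed model.

\begin{theorem}\label{thm:mixed}
Let the sources follow \eqref{eq:mixed}. Suppose that for each pair $j\ne l$, either $f_j$ and $f_l$ are not proportional, or one of the two sources has a line at a frequency used by no other source. Then the estimator obtained by deleting $1/q(\lambda)$ from \eqref{eq:kappa} satisfies $\rho(\widehat{\mb W},\mb W_0)=O_P(T^{-1/2})$.
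\end{theorem}

The next theorem shows that differences confined to common peaks do not give the parametric rate. Let $\mb W_\theta$ be the rotation through $\theta$ in the first two coordinates.

\begin{theorem}\label{thm:lower}
Let the sources be independent, centered, stationary Gaussian sequences with $\E S_j(0)S_j(u)=\int e^{iux}d\mu_j(x)$. Suppose that $\mu_1$ and $\mu_2$ have the same density, bounded away from zero, and that
\begin{equation}\label{eq:lim}
\lim_{r\downarrow0}\frac{\mu_1(I(x,r))}{r}=\lim_{r\downarrow0}\frac{\mu_2(I(x,r))}{r}=\infty
\quad\text{for $(\mu_1^s+\mu_2^s)$-almost every }x .
\end{equation}
Let $\widetilde{\mb W}$ be any estimator, possibly depending on $\mu_1,\ldots,\mu_M$. Then the set of $\theta$ for which $\rho(\widetilde{\mb W},\mb W_\theta)=O_P(T^{-1/2})$ when $\mb W_0=\mb W_\theta$ has Lebesgue measure zero.
\end{theorem}

\begin{corollary}\label{cor:iff}
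(a) Fix nonzero spectral densities $f_1,\ldots,f_M$. There is an estimator that is root-$T$ consistent for every $\mb A$ and all sources satisfying Condition~\ref{c1} with these densities if and only if no two of the densities are proportional.

(b) Fix two independent, centered, stationary Gaussian sources whose spectral measures have no atoms and have densities bounded away from zero. Suppose that both upper limits in Definition~\ref{def:peak} are limits at $(F_1^s+F_2^s)$-almost every point of $\mc P_1\cap\mc P_2$. There is an estimator that is root-$T$ consistent for every $\mb A$ if and only if Condition~\ref{c2} holds. This is so whether or not the spectra are known.
\end{corollary}

\subsection{Proofs}

The proof of Theorem~\ref{thm:main} has three steps. We show that $Q_T(\mb W_0)$ has bounded expectation. We then show that frequencies where two sources are large carry little energy away from $N$. Finally, we deduce that every $\mb W$ with bounded $Q_T(\mb W)$ is within $O_P(T^{-1/2})$ of $\mb W_0$.

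We may assume that the spectra are nonrandom. Indeed, $\gamma_j(u)$ is the conditional expectation of $S_j(0)S_j(u)$ given the shift-invariant $\sigma$-field of $S_j$. Given $\gamma_1,\ldots,\gamma_M$, the sources are therefore almost surely still independent and strictly stationary, with
\begin{equation}\label{eq:cov}
\E S_j(0)S_j(u)=\gamma_j(u),
\end{equation}
and \eqref{eq:F} still holds almost surely and in $L^1$. Conditional tightness implies tightness by dominated convergence, and conditional asymptotic coverage implies asymptotic coverage by Fatou's lemma.

Write $\sigma^2=\max_j\gamma_j(0)$ and $\mb d=(d_1,\ldots,d_M)^\top=\mb d(\cdot,\mb S)$. Then $\mb z=\mb U\mb d$ with $\mb U=\mb W\mb A$. The taper satisfies
\begin{equation}\label{eq:taper}
\sum_t|h(t+1)-h(t)|\le\sqrt{8/T},\qquad \sum_t|h(t+1)-h(t)|^2\le2\pi^2/T^2 .
\end{equation}
We also use $|\sin(x+y)|\le|\sin x|+|\sin y|$ and, for nonzero complex $a$ and $b$,
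\begin{equation}\label{eq:angle}
|\sin(\arg a-\arg b)|\le|a-b|/|a| .
\end{equation}

\subsubsection{Variance}

Fix a source $l$ and put $V(s,\lambda)=\sum_th(t-s)S_l(t)e^{-i\lambda t}$. Then $e^{i\lambda s}V(s,\lambda)$ is the transform of the shifted sequence $S_l(\cdot+s)$. By stationarity,
\begin{equation}\label{eq:shift}
\{e^{i\lambda s}V(s,\lambda)\}_{\lambda\in\TT}\ \text{ has the same law as }\ \{d_l(\lambda)\}_{\lambda\in\TT}=\{V(0,\lambda)\}_{\lambda\in\TT}.
\end{equation}
Both lemmas below average over $s$. They use the fact that $V(s,\lambda)$ changes slowly with $s$ while $e^{i\lambda s}$ oscillates.

\begin{lemma}\label{lem:var}
Let $\chi:\mathbb C\to\mathbb C$ be $1$-Lipschitz, with $\chi(e^{ix}a)=e^{ix}\chi(a)$ for all real $x$. For every nonrandom function $w$ with $|w|\le1$,
\[
\E\,|\av{w\,\chi(d_l)}|^2\le42\sigma^2/T .
\]
\end{lemma}

\begin{proof}
Note that $\chi(0)=0$. Let $J(s,v)=\av{w(\lambda)e^{i\lambda s}\chi(V(v,\lambda))}$. By \eqref{eq:shift}, $J(s,s)$ has the law of $J(0,0)=\av{w\chi(d_l)}$. For $0\le s<T$, telescoping and the Cauchy--Schwarz inequality give
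\[
|J(s,s)|^2\le2|J(s,0)|^2+2T\sum_{v=0}^{T-1}|J(s,v+1)-J(s,v)|^2 .
\]
Sum over $s$ and apply Parseval's identity $\sum_{s=0}^{T-1}|\av{e^{i\lambda s}g}|^2=\av{|g|^2}$. By the Lipschitz property,
\[
\sum_{s=0}^{T-1}|J(s,s)|^2\le2\av{|V(0,\cdot)|^2}+2T\sum_{v=0}^{T-1}\av{|V(v+1,\cdot)-V(v,\cdot)|^2}.
\]
Each transform on the right involves at most $T$ consecutive time points. Parseval's identity and \eqref{eq:taper} therefore bound the expectation of the first average by $\sigma^2$, and that of each of the others by $2\pi^2\sigma^2/T^2$. Hence $T\,\E|J(0,0)|^2\le(2+4\pi^2)\sigma^2\le42\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:phase}
For every $\lambda\in\TT$ and $a\in\mathbb C$, $\ \E\,\kappa_\lambda(a,d_l(\lambda))^{1/2}\le16+8\sigma^2T^{-1/6}$.
\end{lemma}

\begin{proof}
Assume $a\ne0$. Let $q=q(\lambda)$ and write $q\lambda=2\pi p+\beta$, with $p$ an integer and $|\beta|\le2\pi/n\le2\pi/q$. The integers $p$ and $q$ are coprime, since otherwise $q$ would not be minimal. For $0\le s<q$, set
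\[
b_s=e^{i\lambda s}V(s,\lambda),\qquad \Delta_s=V(s,\lambda)-V(0,\lambda),\qquad
x_s=\arg V(0,\lambda)-\arg a+\frac{2\pi ps}q,
\]
with $\arg0=0$. The $x_s$ are $q$ equally spaced points on the circle.

Suppose that $|\Delta_s|\le1$ and $|b_s|>2$. Then $V(0,\lambda)\ne0$. Using \eqref{eq:angle} and $|s\beta/q|\le2\pi/q$, we get
\[
|\sin x_s|+\frac1q\le|\sin(\arg b_s-\arg a)|+\frac1{|b_s|}+\frac{2\pi+1}q\le\frac8{\kappa_\lambda(a,b_s)} .
\]
In the other cases, use $\kappa_\lambda(a,b_s)\le\min(|b_s|,q)$. In all cases,
\begin{equation}\label{eq:three}
\kappa_\lambda(a,b_s)^{1/2}\le\sqrt2+\sqrt8\,(|\sin x_s|+1/q)^{-1/2}+q^{1/2}|\Delta_s|^2 .
\end{equation}
On the arc $[x_s,x_s+2\pi/q]$ we have $|\sin x|\le2\pi(|\sin x_s|+1/q)$. These arcs tile the circle, and the mean of $|\sin x|^{-1/2}$ over the circle is at most $2$. Hence
\[
\frac1q\sum_{s=0}^{q-1}(|\sin x_s|+1/q)^{-1/2}\le2\sqrt{2\pi}.
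\]
Minkowski's inequality and \eqref{eq:taper} give $\E|\Delta_s|^2\le8\sigma^2s^2/T$. Now average \eqref{eq:three} over $s$ and take expectations. The result follows from \eqref{eq:shift}, $q\le T^{1/3}$ and $\sqrt2+8\sqrt\pi<16$.
\end{proof}

\begin{lemma}\label{lem:truth}
For all $T\ge2$,
\[
\E H_T(\mb W_0)\le\binom M2\sigma^2\bigl\{553+M(16+8\sigma^2T^{-1/6})\bigr\}.
\]
\end{lemma}

\begin{proof}
At $\mb W_0$ we have $\mb z=\mb d$, and
\[
\Re\bigl\{d_j\bar d_l-\chi_K(d_j)\overline{\chi_K(d_l)}\bigr\}
=\Re\bigl\{\overline{\psi_K(d_j)}\,d_l+\overline{\psi_K(d_l)}\,\chi_K(d_j)\bigr\}.
\]
Recall that $|\psi_K|\le K$. Apply Lemma~\ref{lem:var} to the first term given $S_j$, with $\chi$ the identity. Apply it to the second term given $S_l$, with $\chi=\chi_K$. This yields $T\,\E G_{jl}(\mb W_0;u,K)^2\le168K^2\sigma^2$. The double sum in \eqref{eq:H}, with its factor $T$, thus has expectation at most $168\cdot2\cdot(\pi^2/6)\sigma^2\le553\sigma^2$.

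For the penalty, fix $m$. One of $j,l$ differs from $m$. Condition on all sources except that one and apply Lemma~\ref{lem:phase}, using the symmetry of $\kappa_\lambda$:
\[
\E\{|d_m|^2\kappa_\lambda(d_j,d_l)^{1/2}\}\le(16+8\sigma^2T^{-1/6})\,\E|d_m|^2 .
\]
Since $\E\av{|d_m|^2}\le\sigma^2$, summing over $m$ completes the proof.
\end{proof}

\subsubsection{Bias}

Let $\hat h(x)=\sum_th(t)e^{-ixt}$. The Cauchy--Schwarz inequality, and summation by parts with \eqref{eq:taper}, give
\begin{equation}\label{eq:kernel}
|\hat h(x)|^2\le\min\{T,\,2\pi^2/(T|x|^2)\}\le CT(1+T|x|)^{-2}.
\end{equation}
By \eqref{eq:cov},
\begin{equation}\label{eq:second}
\E\,d_m(\lambda)\overline{d_m(\lambda')}=\int\hat h(\lambda-x)\overline{\hat h(\lambda'-x)}\,dF_m(x).
\end{equation}
Let $\nu_x$ put mass $|\hat h(\lambda_k-x)|^2/T$ at each $\lambda_k$. It is a probability measure by Parseval's identity, and \eqref{eq:kernel} gives
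\begin{equation}\label{eq:tail}
\nu_x\{\lambda:|\lambda-x|>D/T\}\le C/D,\qquad D\ge1 .
\end{equation}
For a real cosine polynomial $g$, put $e(g)=\sum_m\int_N|g|\,dF_m$. For $L\ge1$, define the random set
\[
\mc B_L=\{\lambda:|d_m(\lambda)|>L\text{ for at least two indices }m\}\cup\{\lambda:q(\lambda)\le L\}.
\]

\begin{lemma}\label{lem:bad}
$\displaystyle\limsup_{L\to\infty}\ \limsup_{T\to\infty}\ \E\av{|g|\,\|\mb d\|^2\,1_{\mc B_L}}\le e(g)$.
\end{lemma}

\begin{proof}
Fix $l$ and let
\[
p_L(\lambda)=\min\Bigl\{1,\ 1_{\{q(\lambda)\le L\}}+L^{-2}\sum_{m\ne l}\E|d_m(\lambda)|^2\Bigr\}.
\]
If two coordinates of $\mb d$ exceed $L$ in modulus, one of them has an index $m\ne l$. Independence, Markov's inequality and \eqref{eq:second} therefore give
\begin{equation}\label{eq:badint}
\E\av{|g|\,|d_l|^21_{\mc B_L}}\le\int\Bigl(\int|g|\,p_L\,d\nu_x\Bigr)dF_l(x).
\end{equation}
The inner integral is at most $\|g\|_\infty$. By \eqref{eq:tail}, its upper limit in $T$ is at most $|g(x)|$. We use this bound for $x\in N$.

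For $m\ne l$, the set $\mc P_m\setminus N$ is Lebesgue null and disjoint from $\mc P_l$, so it is $F_l$-null. Thus for $F_l$-almost every $x\notin N$ there is a finite $c_x$ with $F_m(I(x,r))\le c_xr$ for all $r>0$ and all $m\ne l$. Fix such an $x$. If $|\lambda-x|\le D/T$, then \eqref{eq:kernel} and a decomposition into dyadic arcs around $x$ give
\[
\E|d_m(\lambda)|^2\le C(1+D)^2\int\frac{T\,dF_m(y)}{(1+T|x-y|)^2}\le C'(1+D)^2c_x .
\]
The set $\{q(\lambda)\le L\}$ lies within distance $2\pi/n$ of the finite set $\{2\pi p/q:q\le L\}\subset\TT$, which does not contain $x$. Its $\nu_x$-measure therefore tends to zero. Hence
\[
\limsup_{T\to\infty}\int p_L\,d\nu_x\le C/D+C'M(1+D)^2c_x/L^2 .
\]
The right side tends to zero as $L\to\infty$ and then $D\to\infty$. Apply the reverse Fatou lemma twice in \eqref{eq:badint} and sum over $l$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $\boldsymbol\Gamma(g)=\av{g\,\Re(\mb d\mb d^*)}$. Then
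\[
\limsup_{T\to\infty}\E\,\Bigl\|\boldsymbol\Gamma(g)-\diag_m\Bigl(\int g\,dF_m\Bigr)\Bigr\|\le M^2e(g).
\]
\end{lemma}

\begin{proof}
For a fixed lag $u\ge0$, put $w_t=h(t)h(t+u)$. Then $\av{\cos(u\lambda)|d_m|^2}$ equals $\sum_tw_tS_m(t)S_m(t+u)$ plus at most $u$ wrap-around terms, each of $L^1$ norm $O(1/T)$. The weights $w_t$ have sum $1+o(1)$ and total variation $O(1/T)$. By \eqref{eq:F}, the first $T$ partial sums of $S_m(t)S_m(t+u)-\gamma_m(u)$ have $L^1$ norms that are uniformly $o(T)$. Summation by parts gives $\av{\cos(u\lambda)|d_m|^2}\to\gamma_m(u)$ in $L^1$. By linearity, $\Gamma_{mm}(g)\to\int g\,dF_m$ in $L^1$.

For $j\ne l$, independence and \eqref{eq:second} give
\[
\E\,|\av{g\,d_j\bar d_l}|^2=\iint\Bigl|\av{g\,\hat h(\cdot-x)\overline{\hat h(\cdot-y)}}\Bigr|^2dF_j(x)\,dF_l(y).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:tail}, the integrand is at most $\|g\|_\infty^2$ and converges to $g(x)^21_{\{x=y\}}$. The integral thus tends to $\sum_xg(x)^2F_j\{x\}F_l\{x\}$. Common atoms belong to $N$, so this sum is at most $e(g)^2$.
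\end{proof}

\subsubsection{Rate of convergence}

The next lemma is a quantitative form of the usual identifiability argument for joint diagonalization \cite{SOBI}. Put
\[
\gamma_m^\circ(u)=\int\cos(ux)\,dF_m^\circ(x),\qquad \mb D_u=\diag_m\gamma_m^\circ(u).
\]
A symmetric measure is determined by its cosine coefficients. By Condition~\ref{c2}, we can therefore fix $u_0$ such that the vectors $(\gamma_m^\circ(u))_{0\le u\le u_0}$ are pairwise linearly independent. Also $\gamma_m^\circ(0)>0$ for every $m$.

\begin{lemma}\label{lem:ident}
For every $\Lambda>0$ there is a $c>0$ with the following property. If $\mb W\in\mc W$, $|\det\mb W|\ge1/\Lambda$ and $\mb U=\mb W\mb A$, then
\[
\max_{u\le u_0}\ \max_{j\ne l}\,\bigl|[\mb U\mb D_u\mb U^\top]_{jl}\bigr|\ge c\,\rho(\mb U,\mb I).
\]
\end{lemma}

\begin{proof}
Suppose that the left side vanishes. Then $\mb U\mb D_u\mb D_0^{-1}\mb U^{-1}$ is diagonal for each $u\le u_0$. Each row of $\mb U$ is thus a common left eigenvector of the matrices $\mb D_u\mb D_0^{-1}$. By the choice of $u_0$, it has only one nonzero entry. That entry is $\pm1$, because $\mb W_0$ and $\mb W=\mb U\mb W_0$ both have unit rows. So $\mb U$ is a signed permutation.

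The matrices $\mb U$ in question form a compact set, and both sides are unchanged by signed permutations of the rows. It therefore suffices to treat $\mb U=\mb I+\mb E$ with $\|\mb E\|$ small. The unit row lengths give $|E_{jj}|\le\sum_{m\ne j}|E_{jm}|$, so $\|\mb E\|\le C\max_{j\ne l}|E_{jl}|$. For $j\ne l$,
\[
[\mb U\mb D_u\mb U^\top]_{jl}=E_{jl}\gamma_l^\circ(u)+E_{lj}\gamma_j^\circ(u)+O(\|\mb E\|^2).
\]
By linear independence, the largest modulus of the linear term over $u\le u_0$ is at least a constant times $|E_{jl}|+|E_{lj}|$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:truth} gives $Q_T(\widehat{\mb W})\le Q_T(\mb W_0)+1=O_P(1)$. It is therefore enough to prove that, for every fixed $\Lambda$,
\begin{equation}\label{eq:sublevel}
\sup\{\rho(\mb W,\mb W_0):\mb W\in\mc W,\ Q_T(\mb W)\le\Lambda\}=O_P(T^{-1/2}).
\end{equation}
Fix $\alpha>0$, and enlarge $\Lambda$ so that $\Pr\{Q_T(\mb W_0)\le\Lambda\}\ge1-\alpha$ for all $T$. Below, $c$, $C$ and $C_1$ may depend on $\Lambda$, $\mb A$ and the spectra. They do not depend on $T$, on $\mb W$, or on the quantities $\eta$, $g_u$ and $L$ introduced next.

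Let $\eta>0$. Trigonometric polynomials are dense in $L^1(\sum_mF_m)$, and $N$ and the $F_m$ are symmetric. For each $u\le u_0$ we can thus choose a real cosine polynomial $g_u$ with
\[
\sum_m\int\bigl|g_u(x)-\cos(ux)1_{\TT\setminus N}(x)\bigr|\,dF_m(x)\le\eta .
\]
Then $e(g_u)\le\eta$. By Lemma~\ref{lem:cov}, the matrices $\boldsymbol\Delta_u=\boldsymbol\Gamma(g_u)-\mb D_u$ satisfy
\begin{equation}\label{eq:Delta}
\limsup_{T\to\infty}\E\|\boldsymbol\Delta_u\|\le(M^2+1)\eta .
\end{equation}
Let $L$ be a power of $2$, and put $K=L^2$.

Work on the event $Q_T(\mb W_0)\le\Lambda$, and take any $\mb W$ with $Q_T(\mb W)\le\Lambda$. After a signed permutation of its rows, we have $\varepsilon:=\|\mb U-\mb I\|=\rho(\mb U,\mb I)$. Since $|\det\mb W|\ge1/\Lambda$, both $\|\mb U\|$ and $\|\mb U^{-1}\|$ are at most $C$.

Fix $j<l$ and $u\le u_0$. Let $G(\mb W)$ be the statistic \eqref{eq:G} with $g_u$ in place of $\cos(u\lambda)$. For large $T$, it is a fixed linear combination of finitely many statistics appearing in \eqref{eq:H}. Hence
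\begin{equation}\label{eq:small}
|G(\mb W)-G(\mb W_0)|\le B\,T^{-1/2},
\end{equation}
where $B$ depends only on $\Lambda$, $K$ and $g_0,\ldots,g_{u_0}$. On the other hand, since $\mb D_u$ is diagonal,
\begin{equation}\label{eq:decomp}
G(\mb W)-G(\mb W_0)=[\mb U\mb D_u\mb U^\top]_{jl}+[\mb U\boldsymbol\Delta_u\mb U^\top-\boldsymbol\Delta_u]_{jl}-\av{g_ur},
\end{equation}
where
\[
r=\Re\bigl\{\chi_K(z_j)\overline{\chi_K(z_l)}-\chi_K(d_j)\overline{\chi_K(d_l)}\bigr\}.
\]
The second term on the right of \eqref{eq:decomp} has modulus at most $C\varepsilon\|\boldsymbol\Delta_u\|$. The Lipschitz property of $\chi_K$ gives $|r|\le C\varepsilon\|\mb d\|^2$.

We next locate the frequencies where $r\ne0$. Let $\lambda\notin\mc B_L$. There is then an index $m$ such that $|d_{m'}|\le L$ for all $m'\ne m$. In particular, the second product in $r$ vanishes. If $r(\lambda)\ne0$, both $|z_j|$ and $|z_l|$ must exceed $L^2$. Moreover $|z_j-U_{jm}d_m|\le CL$ and $|z_l-U_{lm}d_m|\le CL$. As $\mb U$ is real, $z_j$ and $z_l$ lie within distance $CL$ of one line through the origin of $\mathbb C$. Thus $|\sin(\arg z_j-\arg z_l)|\le C/L$. Since also $q(\lambda)>L$, we obtain $\kappa_\lambda(z_j,z_l)\ge L/C$.

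Using $\|\mb d\|\le C\|\mb z\|$, we conclude that at every frequency
\[
|r|\le C\varepsilon\bigl\{\|\mb d\|^21_{\mc B_L}+L^{-1/2}\|\mb z\|^2\kappa_\lambda(z_j,z_l)^{1/2}\bigr\}.
\]
The average of $\|\mb z\|^2\kappa_\lambda(z_j,z_l)^{1/2}$ is at most $Q_T(\mb W)\le\Lambda$. Combining this with \eqref{eq:small}, \eqref{eq:decomp} and Lemma~\ref{lem:ident} gives
\begin{equation}\label{eq:key}
c\,\varepsilon\le B\,T^{-1/2}+C_1\,\varepsilon\,\xi_T,
\end{equation}
where
\[
\xi_T=\sum_{u\le u_0}\Bigl\{\|\boldsymbol\Delta_u\|+\av{|g_u|\,\|\mb d\|^21_{\mc B_L}}+\|g_u\|_\infty L^{-1/2}\Bigr\}.
\]
The random variable $\xi_T$ does not depend on $\mb W$.

Now choose $\eta$ so that $(u_0+1)(M^2+3)\eta<\alpha c/(2C_1)$, and fix the $g_u$. By \eqref{eq:Delta} and Lemma~\ref{lem:bad}, we can then fix $L$ so that $\limsup_T\E\xi_T\le(u_0+1)(M^2+3)\eta$. Markov's inequality gives $\Pr(C_1\xi_T>c/2)\le\alpha$ for large $T$. So, with probability at least $1-2\alpha$, \eqref{eq:key} yields
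\[
\rho(\mb W,\mb W_0)\le\|(\mb U-\mb I)\mb W_0\|\le\sqrt M\,\varepsilon\le\frac{2B\sqrt M}{c\sqrt T}
\]
simultaneously for all $\mb W$ with $Q_T(\mb W)\le\Lambda$. This proves \eqref{eq:sublevel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conf}]
Since $M\ge2$, Lemma~\ref{lem:truth} gives $\limsup_T\E H_T(\mb W_0)\le147M^3\sigma^2$. The rows of $\mb W_0$ have unit length, so $S_j(t)^2\le\|\mb X(t)\|^2$ and $\liminf_T\hat v\ge\sigma^2>0$ almost surely. By Theorem~\ref{thm:main}, $|\det\widehat{\mb W}|\to|\det\mb W_0|$ in probability. The coverage statement now follows from Markov's inequality. Finally, $Q_T\le150M^3\hat v/\alpha+2|\det\widehat{\mb W}|^{-1}=O_P(1)$ on $\mc C_T$, so \eqref{eq:sublevel} bounds the radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Condition on the amplitudes only. The sources are then strictly stationary, and \eqref{eq:F} and \eqref{eq:cov} hold with the nonrandom spectra
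\[
dF_j=f_j\,dx+\sum_p\tfrac14R_{jp}^2(\delta_{\omega_{jp}}+\delta_{-\omega_{jp}}).
\]
The peak sets are the sets of line frequencies. Take $q\equiv\infty$, and let $N$ consist of the shared line frequencies only. Condition~\ref{c2} holds for this $N$, by \eqref{eq:either}. In the proofs above, the rational points of $N$ served only to handle the set $\{q(\lambda)\le L\}$ in Lemma~\ref{lem:bad}, and that set is now empty. The finiteness of $q$ was used only in Lemma~\ref{lem:phase}. It thus remains to bound $\E\kappa_\lambda(a,d_l(\lambda))^{1/2}$ uniformly in $T$, $\lambda$ and $a\ne0$.

We have
\[
d_l(\lambda)=\sum_p\sum_{\pm}\tfrac12R_{lp}e^{\pm i\phi_{lp}}\hat h(\lambda\mp\omega_{lp})+d(\lambda,Y_l).
\]
Let $b$ be a term whose frequency $\pm\omega_{lp}$ is nearest to $\lambda$, with $b=0$ if there are no lines. Put $\zeta=d_l(\lambda)-b$. The frequencies $\pm\omega_{lp}$ are distinct, so the other line terms are uniformly bounded by \eqref{eq:kernel}. Also $\E|d(\lambda,Y_l)|^2\le2\pi\|f_l\|_\infty$. Hence $\E|\zeta|^2\le C$.

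The modulus of $b$ is nonrandom. If it is zero, then $\kappa_\lambda(a,d_l)\le|\zeta|$ and the bound follows. Otherwise $\vartheta=\arg b-\arg a$ is uniform on the circle. When $d_l\ne0$, \eqref{eq:angle} gives
\[
|\sin\vartheta|\le|\sin(\arg d_l-\arg a)|+\frac{|\zeta|}{|d_l|}\le\frac{1+|\zeta|}{\kappa_\lambda(a,d_l)} .
\]
By H\"older's inequality,
\[
\E\kappa_\lambda(a,d_l)^{1/2}\le\{\E(1+|\zeta|)^2\}^{1/4}\{\E|\sin\vartheta|^{-2/3}\}^{3/4}\le C' .\qedhere
\]
\end{proof}

\subsubsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mb v(x)=(e^{itx})_{0\le t<T}$, so that source $j$ has covariance matrix $\boldsymbol\Sigma_j=\int\mb v\mb v^*d\mu_j$. There is a $c_0>0$, not depending on $T$, such that $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2\succeq c_0\mb I$. Let $\Pr_\theta$ be the law of the data when $\mb W_0=\mb W_\theta$. Rotations preserve the determinant of the covariance matrix, so the Gaussian formula for the Kullback--Leibler divergence gives
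\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pr_\theta,\Pr_{\theta'})=\tfrac12\sin^2(\theta-\theta')\,
\bigl\{\tr(\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma_2)+\tr(\boldsymbol\Sigma_2^{-1}\boldsymbol\Sigma_1)-2T\bigr\}.
\end{equation}
We claim that the expression in braces, which is nonnegative, is $o(T)$.

Since $\mu_2\le\mu_1+\mu_2^s$,
\[
\frac1T\tr(\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma_2)\le1+\int k_T\,d\mu_2^s,\qquad
k_T(x)=\frac1T\mb v(x)^*\boldsymbol\Sigma_1^{-1}\mb v(x)\le\frac1{c_0}.
\]
By the Cauchy--Schwarz inequality, $Tk_T(x)$ is the maximum of $|p(x)|^2$ over all $p(y)=\sum_{t=0}^{T-1}p_te^{ity}$ with $\int|p|^2d\mu_1=1$. This is the classical extremal property of the Christoffel function; see \cite{MNT}. Such a $p$ has $\sum_t|p_t|^2\le1/c_0$, and hence $\|p'\|_\infty\le T^{3/2}c_0^{-1/2}$. Also, the infimum of $|p|$ over $I(x,r)$ is at most $\mu_1(I(x,r))^{-1/2}$. Taking $r=\eta/T$ gives, for every $\eta>0$,
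\[
k_T(x)^{1/2}\le\{T\mu_1(I(x,\eta/T))\}^{-1/2}+\eta\,c_0^{-1/2}.
\]
By \eqref{eq:lim}, $k_T\to0$ almost everywhere for $\mu_2^s$. Dominated convergence gives $\int k_T\,d\mu_2^s\to0$. The other trace is handled in the same way, and the claim follows.

Suppose that the set of $\theta$ in the theorem has positive measure. Then there are $b>0$, $T_0$ and a set $\Theta$ of positive measure such that
\[
\Pr_\theta\{\rho(\widetilde{\mb W},\mb W_\theta)\le b\,T^{-1/2}\}\ge3/4\qquad(\theta\in\Theta,\ T\ge T_0).
\]
By Steinhaus's theorem, the difference set $\Theta-\Theta$ contains a neighborhood of $0$. For all large $T$, we can therefore pick $\theta,\theta'\in\Theta$ with $\theta-\theta'=3bT^{-1/2}$. For large $T$ we also have $\rho(\mb W_\theta,\mb W_{\theta'})\ge|\theta-\theta'|$, so the displayed events for $\theta$ and $\theta'$ are disjoint. The total variation distance between $\Pr_\theta$ and $\Pr_{\theta'}$ is then at least $1/2$. But \eqref{eq:KL} tends to zero, which contradicts Pinsker's inequality.
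\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency in both parts follows from Theorem~\ref{thm:main}.

For necessity in (a), take Gaussian sources with no singular parts. Two sources with proportional densities can be rescaled to have the same law. Rotating them then leaves the law of the data unchanged.

In (b), the sources are ergodic because they are Gaussian with atomless spectral measures, so $F_j=\mu_j$. Suppose that Condition~\ref{c2} fails. By \eqref{eq:either}, the densities are proportional and both singular parts are concentrated on $N$. There are no atoms, so these parts are concentrated on $\mc P_1\cap\mc P_2$, and \eqref{eq:lim} holds. Absorb a scale factor into $\mb A$ to make the densities equal, and apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The unmixing matrix can be estimated at rate $T^{-1/2}$ for stationary sources with finite variances and arbitrary temporal dependence, provided that their reduced spectra are pairwise linearly independent. Removing joint peaks controls the variance of the cross-covariances, and penalizing aligned phases prevents a wrong unmixing matrix from exploiting that removal.

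Condition~\ref{c2} is exact in the settings of Corollary~\ref{cor:iff}, but we have not shown it to be necessary in general. With three or more sources, a peak shared by only some of them may carry information that our proof does not use. We also claim no limit distribution or efficiency, and the theory concerns approximate global minimizers of a nonconvex criterion. Numerical methods and finite-sample behavior remain to be studied.

\end{document}
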